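# Performance Ratios of Knapsack Rollout Algorithms with Nearly Optimal Base Policies

Claude

*Autonomous unpublished manuscript*

**Abstract** For the 0-1 knapsack problem, rollout is known to raise the worst-case performance ratios of classical greedy policies from 0 to 1/2 and from 1/2 to 2/3. We show that this improvement can be reversed for better base policies when, as in the standard algorithm, solutions simulated in earlier iterations are not stored. If the base policy is the textbook profit-scaling approximation scheme, with the scaling factor recomputed at each call, then the worst-case ratio of the rollout algorithm is 0 for every fixed accuracy $0<\epsilon<1$. On instances with at most $n$ items it is $\exp(-n^{1/2+o(1)})$. For a generic base policy with worst-case ratio at least $k$, the best possible guarantee after $t$ iterations is exactly $k^t$. In particular, a generic bound stated by Bertazzi (2012) does not hold without an additional assumption.

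**Keywords** Rollout algorithms · Knapsack problem · Approximation schemes · Worst-case performance ratio

## 1 Introduction

A rollout algorithm builds a solution one decision at a time. It completes each candidate decision with a heuristic, called the base policy, and takes the decision whose completion is best.

These algorithms were introduced in combinatorial optimization by [1]. There it is proved that rollout is no worse than a base policy that is *sequentially improving*, meaning that some next decision always preserves the current estimate. The same paper proposes *fortified* rollout, which stores the best solution simulated so far. Without such safeguards, rollout can be worse than its base policy (see [2, Sect. 2]). Errors in a value approximation can also accumulate over the iterations: [3] gives a tight additive bound for stochastic shortest path problems, using an approximation designed for that purpose.

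For the 0-1 knapsack problem, Bertazzi [4] proved that rollout improves the worst-case ratio of the Greedy Algorithm from 0 to 1/2, and that of the Ext-Greedy Algorithm from 1/2 to 2/3. An average-case analysis followed in [5]. For a generic base policy with worst-case ratio $k$ and ratio $\alpha$ on a given instance with $n$ items, [4, Theorem 4.1] states that the ratio of the rollout algorithm is at least

$$\max\Big\{\alpha,\ k+\frac{(1-\alpha)(1-k)}{n}\Big\}. \tag{1}$$

These guarantees come from the first iteration, and [4] closes by asking how much the later iterations add.

There are thus two natural ways to try to improve these results, and each raises a question.

The first question is: What is guaranteed, for a generic base policy, when more iterations are run? We prove that the guarantee after $t$ iterations is exactly $k^t$, even on instances that the base policy solves optimally. Hence (1) is false for the algorithm defined in [4], which is not fortified. Its proof implicitly assumes that the estimates never decrease. The bound remains valid for sequentially improving policies and for fortified rollout, and the greedy ratios 1/2 and 2/3 are not affected.

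The second question is: What happens when the greedy policy is replaced by a standard algorithm with a much better guarantee? Here the errors cannot be chosen freely, and the answer is our main result. We take the textbook Fully Polynomial Time Approximation Scheme (FPTAS), which guarantees $1-\epsilon$. Let $W_n(\epsilon)$ be the worst-case ratio of its rollout algorithm on instances with at most $n$ items. For all sufficiently large $n$ and $(\ln n)^{11}/n\le\epsilon<1$, we prove

$$\exp\Big(-\frac{1+\sqrt{2\epsilon n}\,(\ln n+2)}{1-\epsilon}\Big)\ \le\ W_n(\epsilon)\ \le\ \exp\Big(-\frac{\sqrt{\epsilon n}}{(\ln n)^4}\Big),$$

however ties are broken. Thus rollout takes the Greedy Algorithm from 0 to 1/2, but takes the FPTAS from $1-\epsilon$ to 0. To our knowledge, this is the first worst-case analysis of rollout with an FPTAS as base policy.

Section 2 describes the problem and the scheme, and Sect. 3 the rollout algorithm. Section 4 proves minimum performance ratios, first for a generic base policy and then for the scheme. Section 5 constructs the worst-case instances for the scheme.

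## 2 The 0-1 Knapsack Problem

An instance consists of a capacity $b$ and a set $U$ of $n$ items, with profits $p_i>0$ and weights $0<w_i\le b$. We write $p(X)$ and $w(X)$ for the total profit and weight of a set $X$, and call $p_i/w_i$ the *efficiency* of item $i$. The optimal profit $z^*$ is the maximum of $p(X)$ subject to $w(X)\le b$ (see [6]).

For a set of items $S$ and a capacity $c$, let $z^*(S,c)$ be the optimal profit and $z^A(S,c)$ the profit of the feasible set returned by an algorithm $A$. The worst-case performance ratio of $A$ is the infimum of $z^A/z^*$ over all instances.

**The Profit-Scaling Algorithm** This is the basic form of the approach of [7] and [8], as presented in [9, Chap. 8]. We denote it by $F$ and fix $0<\epsilon<1$. Given $(S,c)$, it discards the items heavier than $c$, and returns the empty set if none remains. Otherwise, let $\nu$ be the number of remaining items and $P$ their largest profit. The algorithm sets

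$$K=\epsilon P/\nu$$

and finds, by dynamic programming, a feasible set maximizing the sum of the *rounded profits* $K\lfloor p_i/K\rfloor$. The value $z^F(S,c)$ is the true profit of this set. Every feasible set $X$ satisfies

$$z^F(S,c)\ \ge\ \sum_{i\in X}K\lfloor p_i/K\rfloor\ \ge\ p(X)-\sum_{i\in X}\min\{p_i,K\}. \tag{2}$$

Since $\nu K=\epsilon P\le \epsilon z^*(S,c)$, the worst-case ratio of $F$ is at least $1-\epsilon$.

Our results hold whichever maximizer is returned. In particular, they hold if $F$ returns a maximizer of largest true profit, or fills the unused capacity greedily.

## 3 The Rollout Algorithm

The rollout algorithm of [4, Sect. 3] with base policy $A$ is denoted by $AR$, and its profit by $z^{AR}$.

**Algorithm $AR$**

1. Start with an empty knapsack and residual capacity $c=b$.
2. Let $\bar S$ be the set of items not yet inserted whose weight is at most $c$. Stop if it is empty.
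3. For each $i\in\bar S$, compute the estimate $\Pi_i=p_i+z^A(\bar S\setminus\{i\},c-w_i)$.
4. Insert an item with the largest estimate, update $c$, and return to step 2.

Let $E_t$ be the profit obtained by running $t$ iterations and completing the solution with the set returned by $A$ for the last inserted item. Let $Z_t$ be the profit obtained by running $t$ iterations and completing the solution optimally. After termination, both equal $z^{AR}$. Then $Z_0=z^*$ and

$$E_t\le Z_t\le Z_{t-1},\qquad z^{AR}\le Z_t .$$

## 4 Minimum Performance Ratios

### 4.1 The Generic Rollout Algorithm

We begin with the first question.

**Theorem 4.1** *Let $0<k<1$ and $t\ge1$. If $A$ has worst-case ratio at least $k$, then $E_t\ge k^tz^*$. The bound is tight: for every $\delta>0$, there are such a policy $A$ and an instance with $z^A=z^*$ and $Z_t\le(k^t+\delta)z^*$.*

*Proof* If $i$ belongs to an optimal solution of the residual problem, then $\Pi_i\ge kz^*(\bar S,c)$. Hence $Z_t\ge E_t\ge kZ_{t-1}$, which gives the bound.

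For tightness, fix $0<\theta\le1/2$ and an integer $M\ge1$, and put $\gamma=k+\theta(1-k)$. Take *regular items* $i=0,\dots,M-1$, with profit $(1+\theta)^i$ and weight $2^i$, and let $b=2^M-1$. Let $V(c)$ be the optimal profit of the regular items for capacity $c$.

Consider a nonempty set of regular items. Replace its lightest item $i$ by all the lighter regular items, or by all but one of them. The weight strictly decreases, and the profit decreases by at most

$$f(i)=(1+\theta)^i-\sum_{l=0}^{i-2}(1+\theta)^l\le 3/2. \tag{3}$$

Indeed, $f(0)=1$, $f(1)=1+\theta$, and $f$ is non-increasing for $i\ge1$ because $(1+\theta)^2\le2+\theta$. In particular, $V(c)\le V(c-1)+3/2$ for every integer $c\ge1$.

Set $c_0=b$. For $s=1,\dots,t$, as long as $V(c_{s-1})>6/(1-\gamma)$, let $c_s$ be the smallest integer such that $V(c_s)\ge\gamma V(c_{s-1})+4$. Then

$$V(c_s)\le\gamma V(c_{s-1})+6<V(c_{s-1}),$$

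so $c_s<c_{s-1}$. If $t'\le t$ is the last index defined, then $V(c_{t'})\le\gamma^tV(b)+6/(1-\gamma)$, whether or not the process stops early. Add *step items* $a_1,\dots,a_{t'}$, where $a_s$ has weight $c_{s-1}-c_s$. Their profits are distinct and sum to at most 1.

We now define $A$. For $s\le t'$, consider the state in which exactly $a_1,\dots,a_{s-1}$ have been inserted. On the input $(S,c)$ used there to evaluate an item $i\ne a_s$, let $A$ return a set whose profit lies between $kz^*(S,c)$ and $kz^*(S,c)+3/2$. Such a set exists. Starting from an optimal set, remove its step items one at a time and then apply the replacement above repeatedly. This reaches the empty set through feasible subsets of $S$, losing at most $3/2$ at each move.

On all other inputs, $A$ is exact. The inexact inputs of iteration $s$ contain $a_s$ and have capacity less than $c_{s-1}$. They therefore differ from $(U,b)$ and from the input used to evaluate $a_{s'}$ at iteration $s'$, for every $s'$.

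In the state just considered, write $v=V(c_{s-1})$. If regular item $i$ fits, all lighter regular items fit together, so $v\ge(p_i-1)/\theta$. Thus every candidate satisfies $p_i\le1+\theta v$. For $i\neq a_s$,

$$\Pi_i\le k(v+1)+(1-k)(1+\theta v)+\tfrac32=\gamma v+\tfrac52<V(c_s)\le\Pi_{a_s}.$$

Hence $AR$ inserts $a_1,\dots,a_{t'}$, and $Z_t\le V(c_{t'})+1$. Since $z^*\ge V(b)\ge\frac23(1+\theta)^M$ and $1-\gamma\ge(1-k)/2$,

$$\frac{Z_t}{z^*}\le\gamma^t+\frac{21}{(1-k)(1+\theta)^M}. \tag{4}$$

Choose first $\theta$ small and then $M$ large. □

Let $\rho_n(k)$ be the infimum of $z^{AR}/z^*$ over all base policies with worst-case ratio at least $k$ and all instances with at most $n$ items.

**Corollary 4.1** *For $0<\epsilon\le1/16$ and $n\ge2$,*

$$(1-\epsilon)^n\le\rho_n(1-\epsilon)\le\frac{22}{\epsilon}\,e^{-(1-3\sqrt\epsilon)\epsilon n}.$$

*Proof* There are at most $n$ iterations, which gives the lower bound. In (4), take $\theta=\sqrt\epsilon$, $M=\lceil2\sqrt\epsilon\, n\rceil$ and $t=n-M$. Then $(1+\theta)^M\ge e^{\theta M/2}\ge e^{\epsilon n}$ and $\gamma^t\le e^{-(1-\theta)\epsilon t}\le e^{\epsilon-(1-3\sqrt\epsilon)\epsilon n}$. □

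Since $\rho_n(k)$ is non-decreasing in $k$, it is exponentially small in $n$ for every fixed $k<1$.

### 4.2 The Rollout Algorithm Based on the Profit-Scaling Algorithm

The rollout algorithm $FR$ has a better guarantee than the generic one. The reason is that an item can cause a significant rounding error only while $Z_t$ is within a polynomial factor of its profit.

**Theorem 4.2** *For every $0<\epsilon<1$ and every instance with $n$ items,*

$$\frac{z^{FR}}{z^*}\ge\exp\Big(-\frac{1+\sqrt{2\epsilon n}\,(\ln n+2)}{1-\epsilon}\Big).$$

*Proof* Let $T\le n$ be the number of iterations, and put $\delta_t=1-Z_t/Z_{t-1}\in[0,\epsilon]$. Let $y_t$ be the number of items with $p_i\le Z_{t-1}<n^2p_i$, and let $n_t=\max\{1,T-t-1\}$. We first show that

$$\delta_t\le\epsilon y_t/n_t+1/n. \tag{5}$$

Let $O$ be an optimal solution of the residual problem at iteration $t$, with capacity $c$, and let $j$ be its lightest item. Then $Z_{t-1}-Z_t\le p(O)-\Pi_j$. If $O=\{j\}$, this gives $\delta_t=0$.

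Otherwise $w_j\le c/2$. Of the $T-t+1$ items inserted from iteration $t$ on, at most one is heavier than $c/2$. Hence the call that evaluates $j$ has $\nu\ge n_t$. It also has $P\le Z_{t-1}$, so $K\le\epsilon Z_{t-1}/n_t$. The items of $O$ not counted in $y_t$ have total profit at most $Z_{t-1}/n$. Applying (2) to $O\setminus\{j\}$ proves (5).

The iterations in which a given item is counted in $y_t$ form an interval. Since $\delta_t\le\ln(Z_{t-1}/Z_t)$, the sum of $\delta_t$ over this interval, excluding its last iteration, is at most $2\ln n$. Therefore

$$\sum_t\delta_ty_t\le n(2\ln n+1).$$

Also $\sum_t1/n_t\le\ln n+3$. By (5),

$$\delta_t-1/n\le\min\{\delta_t,\epsilon y_t/n_t\}\le\sqrt{\epsilon\delta_ty_t/n_t}.$$

The Cauchy–Schwarz inequality now gives

$$\sum_t\delta_t\le1+\sqrt{\epsilon n(2\ln n+1)(\ln n+3)}\le1+\sqrt{2\epsilon n}\,(\ln n+2).$$

Finally, $\ln(z^*/z^{FR})=-\sum_t\ln(1-\delta_t)\le\sum_t\delta_t/(1-\epsilon)$. □

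## 5 Worst-Case Performance Ratios

We now show that $FR$ has worst-case ratio 0, and then that the square root in Theorem 4.2 is the correct order, up to logarithmic factors.

### 5.1 An Instance on Which the Base Policy Is Optimal

The instance contains many items whose profit is exactly $K$. Inserting a useful item reduces $\nu$ by one, so $K$ increases slightly and these profits are rounded to zero. Inserting an almost worthless, heavier item also reduces $P$, which leaves $K$ unchanged. The worthless item therefore receives the better estimate at every iteration.

**Theorem 5.1** *For every $0<\epsilon<1$, there are arbitrarily large instances with $z^F=z^*$ and $z^{FR}/z^*=O(1/(\epsilon n))$. Hence the worst-case performance ratio of $FR$ is 0.*

*Proof* Let $m=\lceil6/\epsilon\rceil+2$, let $N>m$ be an integer, and put $\nu_s=10N+2(s-m)+1$. The capacity is $b=2N$, and the items are:

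| Type | Number | Profit | Weight |
|---|---|---|---|
| unit | $2N$ | $1$ | $1$ |
| small | $8N$ | $1/N$ | $1/(2N)$ |
| step | $N-m$ | $1/N$ | $2$ |
| scale item $s$, for $m\le s\le N$ | one each | $\nu_s/(\epsilon N)$ | $2s-1$ |

Here $n=\nu_N\le12N$. A scale item has profit greater than 1 and at most $12/\epsilon\le2m-4$, so its weight exceeds its profit by at least 3. Only the small items have profit greater than weight, and their total excess is 4.

For $m\le s\le N$, call *state $s$* the state reached by inserting $N-s$ step items. The residual capacity is $2s$, exactly $\nu_s$ remaining items fit, and scale item $s$ has the largest profit among them. On this input, $F$ uses $K=1/N$. The small items together with $2s-4$ unit items have rounded profit $2s+4$, and no feasible set has larger true profit. Hence $F$ returns the optimal profit $2s+4$. In particular, $z^F=z^*=2N+4$.

Consider an iteration of $FR$ in a state $s>m$.

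*Case 1: $i$ is a step item.* The call is made on state $s-1$, so $\Pi_i>2s+2$.

*Case 2: $i$ is a scale item.* Then $\Pi_i\le2s+4-3=2s+1$.

*Case 3: $i$ is a unit item or a small item.* The residual capacity is at least $2s-1$, so the other $\nu_s-1$ items still fit. Thus $K=\nu_s/((\nu_s-1)N)\in(1/N,1]$. Small items have rounded profit zero, while unit items have positive rounded profit. If the returned set contained $2N$ small items, some unit item would be unused, because $b=2N$. Exchanging these small items for it would increase the rounded profit. Hence the returned set and $i$ together contain at most $2N$ small items, and $\Pi_i\le2s+1$.

Therefore $FR$ inserts all the step items and reaches state $m$. It follows that

$$\frac{z^{FR}}{z^*}\le\frac{2m+5}{2N+4}.\qquad\square$$

For example, $\epsilon=0.1$ and $N=200$ give an instance with 2277 items on which $F$ is optimal and $FR$ obtains less than one third of the optimal profit.

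### 5.2 The Dependence on the Number of Items

To obtain a much faster decay, we repeat this mechanism at many scales. The difficulty is that the items of each scale are candidates at the other scales too.

**Theorem 5.2** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $(\ln n)^{11}/n\le\epsilon<1$, some instance with $n$ items satisfies*

$$\frac{z^{FR}}{z^*}\le\exp\Big(-\frac{\sqrt{\epsilon n}}{(\ln n)^4}\Big).$$

*Proof* Asymptotic notation refers to $n\to\infty$ and is uniform in $\epsilon$ and in all indices. Put $x=n/\epsilon\in[n,n^2]$ and

$$H=\Big\lceil\frac{\ln x}{10}\Big\rceil,\quad M=\Big\lceil\frac{\sqrt x}{H}\Big\rceil,\quad d=H^4,\quad r=dM,\quad L=\Big\lfloor\frac{n}{4Hr}\Big\rfloor,\quad N=LM,$$

$$\beta=4e^{1/H},\quad m=\lfloor\log_\beta M\rfloor,\quad h=\lceil\log_\beta(2H)\rceil+2,\quad \mu_l=xe^{-l/H}.$$

We shall use the following consequences of these definitions:

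$$x\sim H^2M^2,\quad L\sim\frac{\sqrt{\epsilon n}}{4H^4},\quad H=o(L),\quad d=o(M),\quad h=o(H),\quad \frac mH\to\frac5{\ln4}=3.60\ldots,$$

$$\beta^m=\Theta(M),\quad\beta^h=\Theta(H),\quad\beta^H=O(x^{0.14}),\quad\mu_l\beta^l=4^lx.$$

**The instance.** The *level* of an index $s\in\{0,\dots,N\}$ is $\lfloor s/M\rfloor$, and $K_s=4^{\lfloor s/M\rfloor}$. We use numbers $c_s\in(\beta^{s/M},\beta^{(s+1/2)/M})$ and small numbers $\tau,\eta>0$, specified below. The capacity is $b=c_N$. For $1\le s\le N$ and $0\le l\le L$, the items are:

| Type | Number | Profit | Weight |
|---|---|---|---|
| step item $a_s$ | one for each $s$ | $\eta$ | $c_s-c_{s-1}$ |
| markers of $s$ | $d$ for each $s$ | $\eta$ | $c_s$ |
| scale item $s$ | one for each $s$ | $K_s\nu_s/\epsilon$ | $c_{s-1}+\tau$ |
| pool $l$ | $r$ for each $l$ | $4^l$ | $4^l/(1.1\mu_{l-m})$ |
| fillers | enough to reach $n$ items | $\eta$ | $1$ |

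Here $\nu_s$ is the number of items of weight at most $c_s$, other than $a_{s+1},\dots,a_N$. It depends only on the weights and is non-decreasing in $s$. An item of pool $l$ has efficiency $1.1\mu_{l-m}$ and weight $\Theta(\beta^l/x)$.

We choose the $c_s$ and $\tau$ so that $c_{s-1}+\tau<\beta^{s/M}$ and

$$c_s-w_i\notin[c_t,c_t+\tau)\qquad\text{for all }t<s\text{ and all items }i\ne a_s. \tag{6}$$

To see that this is possible, first set $\tau=0$. Each weight $w_i$ with $i\ne a_s$ is a constant, a number $c_{s'}$, or a difference $c_{s'}-c_{s'-1}$ with $s'\ne s$. Thus each equation $c_s-c_t=w_i$ defines a proper hyperplane in the variables $c_0,\dots,c_N$. Choose a point outside these finitely many hyperplanes, and then take $\tau$ sufficiently small. Finally, choose $\eta\le1$ so that all items of profit $\eta$ have efficiency below $\mu_{L+1}$.

There are at most $3Lr\le3n/(4H)$ items other than fillers. Hence there are at least $ne^{-1/H}+1$ fillers, and $ne^{-1/H}\le\nu_s\le n$. Scale item $s$ has weight in $(\beta^{(s-1)/M},\beta^{s/M})$. Consequently:

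(a) A scale item of level $l$ has profit in $[e^{-1/H}4^lx,\,4^lx]$, weight in $(\beta^{l-1},\beta^{l+1})$, and efficiency less than $\mu_l\beta^{1/M}<\mu_{l-1}$.

(b) For $1\le l<L$, call scale item $s$ a *leading item* of level $l$ if $0\le s-lM\le M/(2H)$. There are at least $M/(2H)$ of them. Each has efficiency at least $e^{-1/H}\mu_l\beta^{-1/(2H)}\ge\mu_{l+2}$.

(c) Scale item $t$ has the largest profit among the items of weight at most $c_t$.

For (c), only the pools need to be checked. Let $l$ be the level of $t$, and suppose that an item of pool $l'$ has profit above $4^lx/2$. Since $4^{2m}\le M^2\le x/2$, we have $l'>l+2m$. Its efficiency is then at most $1.1\mu_{l+m}\le\mu_l/20$. Its weight therefore exceeds $10\beta^l>c_t$.

Now fix an index $s$ of level $j\ge4H$. Suppose that exactly $a_N,\dots,a_{s+1}$ have been inserted, so that the residual capacity is $c_s\in(\beta^j,\beta^{j+1})$. We prove that $FR$ inserts $a_s$ next.

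**The scaling factors.** The call that evaluates $a_s$ has $\nu=\nu_{s-1}$. By (c), it uses

$$K=K_{s-1}\in\{4^{j-1},4^j\}. \tag{7}$$

Call a candidate $i\ne a_s$ *light* if $w_i<c_s-c_{s-d}$, and *heavy* otherwise. This threshold is $\Theta(d\beta^j/M)=o(\beta^j)$.

Let $i$ be light. By (6), $c_s-w_i\in[c_{t-1}+\tau,c_t)$ for some $t$ with $s-d<t\le s$. Scale item $t$ fits and is not light, so the call that evaluates $i$ has $P=K_t\nu_t/\epsilon$. Compared with the items counted in $\nu_t$, this call has lost the $d$ markers of $t$. It has gained at most the items $a_{t+1},\dots,a_s$, of which there are fewer than $d$. Counting the fillers as well, we obtain $ne^{-1/H}\le\nu<\nu_t$. Hence

$$K_t<K\le e^{1/H}K_t,\qquad K_t\in\{4^{j-1},4^j\}.$$

The rounded profit of an item of pool $j$ is zero if $K_t=4^j$, and at most $3K$ otherwise. In both cases,

$$K\lfloor4^j/K\rfloor\le(3/4+o(1))\,4^j. \tag{8}$$

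**The critical efficiency.** Order all scale items and the items of pools $j,\dots,L$ by non-increasing efficiency. Let $X$ be the longest initial segment of weight at most $c_{s-1}$. Call the next item *critical*, and let $\lambda$ be its efficiency.

Put $g=j-m+h$, so that $1\le g\le j-3$. The leading items of level $g$ have total weight at least

$$\frac{M}{2H}\beta^{g-1}\ge\beta^{j+1}>c_s. \tag{9}$$

Hence the critical item exists, and $\lambda\ge\mu_{g+2}$.

An item of efficiency greater than $\mu_{g+3}$ is either a scale item of level at most $g+3$, or belongs to a pool $l<j+h+3+H\ln1.1\le j+H$. Its weight is $O(H\beta^j/M)$ in the first case, and $O(\beta^jx^{-0.86})$ in the second. Therefore

$$p_i/w_i>\lambda e^{-1/H}\quad\Longrightarrow\quad w_i=O(H\beta^j/M). \tag{10}$$

The pools $l\le j+H$ have total weight $O(r\beta^jx^{-0.86})=o(\beta^j)$. By (a), the scale items of efficiency greater than $\mu_{j-m-h}$ have total weight $O(M\beta^{j-m-h})=o(\beta^j)$. Thus all items of efficiency greater than $\mu_{j-m-h}$ fit together in $c_{s-1}$, and $\lambda\le\mu_{j-m-h}$.

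Let $\Gamma=r4^j$ be the total profit of pool $j$. The two bounds on $\lambda$ give

$$\lambda=(1+o(1))\mu_{j-m},\qquad \lambda\beta^j/M=\Theta(\Gamma/H^2). \tag{11}$$

**The estimates.** We use the standard reduced-profit identity for the knapsack problem (see [6]). Put $q_i=p_i-\lambda w_i$ and $B=\lambda c_s+\sum_{i\in U}q_i^+$, where $q^+=\max\{q,0\}$. If $w(Y)\le c_s$, then

$$B-p(Y)=\lambda\,(c_s-w(Y))+\sum_{i\notin Y}q_i^++\sum_{i\in Y}(-q_i)^+, \tag{12}$$

and all three terms are nonnegative.

*Case 1: the candidate is $a_s$.* Apply (12) to $X$. The difference $c_s-w(X)$ is at most $c_s-c_{s-1}$ plus the weight of the critical item. By (10) and (11), the first term is $O(\Gamma/H)$. The third term is zero.

Only the pools $j-l$ with $l\ge1$ contribute to the second term. For their items,

$$q_i/p_i=1-(1+o(1))e^{-l/H}/1.1\le1/11+l/H+o(1).$$

The second term is therefore at most

$$\Gamma\sum_{l\ge1}4^{-l}\big(1/11+l/H+o(1)\big)=(1/33+o(1))\Gamma.$$

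By (7), rounding does not change the profits of the pool items in $X$. The set $X$ contains at most $8HM$ scale items of level greater than $j-8H$, and each loses at most $4^j$ by rounding. Its other scale items have total profit $O(Mx4^{j-8H})=O(M4^j)$. The total rounding loss is thus $o(\Gamma)$, and (2) gives

$$\Pi_{a_s}\ge B-(1/33+o(1))\Gamma.$$

*Case 2: the candidate $i$ is heavy.* Then $w_i=\Omega(H^4\beta^j/M)$. By (10), its efficiency is at most $\lambda e^{-1/H}$. By (11), $-q_i=\Omega(\lambda w_i/H)=\Omega(H\Gamma)$. Hence (12) gives

$$\Pi_i\le B-\Omega(H\Gamma).$$

*Case 3: the candidate $i$ is light.* Let $Y$ consist of $i$ and the set returned by $F$. By (9), some leading item $i^*$ of level $g$ is not in $Y$. Its efficiency is at least $\mu_{g+2}=(1-o(1))\lambda$. Its profit is $\Omega(4^jx/M)$, whereas $K=O(4^j)$. Its rounded profit is therefore at least $(1-o(1))\lambda w_{i^*}$.

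Let $u$ be the smallest number of items of pool $j$ whose total weight is at least $w_{i^*}$. Since $w_{i^*}=\Theta(H\beta^j/M)$, we have $u=\Theta(Hx/M)=\Theta(r/H)$. In particular $u\to\infty$, so these items weigh $(1+o(1))w_{i^*}$. By (8) and (11), their total rounded profit is at most

$$(3/4+o(1))\cdot1.1\,\lambda w_{i^*}=(0.825+o(1))\lambda w_{i^*}.$$

If the returned set contained $u$ items of pool $j$, exchanging them for $i^*$ would preserve feasibility and increase the rounded profit. Hence at least $r-u=(1-o(1))r$ items of pool $j$ lie outside $Y$. Each has reduced profit $(1/11+o(1))4^j$, so (12) gives

$$\Pi_i\le B-(1/11-o(1))\Gamma.$$

For large $n$, the three cases show that $a_s$ has the strictly largest estimate.

**The ratio.** By induction, $FR$ inserts $a_N,\dots,a_{4HM}$, each of profit $\eta\le1$. By (a) and (c), every item that still fits has profit at most $4^{4H}x$. Hence $z^{FR}\le n4^{4H}x$. Scale item $N$ alone gives $z^*\ge4^Lx/2$. Since $\ln n\le10H=o(L)$,

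$$\frac{z^{FR}}{z^*}\le2n\,4^{4H-L}\le e^{-L}.$$

Finally, $H\le(\ln n)/5+1$ implies $L\ge\sqrt{\epsilon n}/(\ln n)^4$ for large $n$. □

The real weights are only a convenience. The possible runs of $FR$ depend on the weights and the capacity only through the family of feasible sets, and this family can also be realized by integers.

**Corollary 5.1** *For every fixed $0<\epsilon<1$, $W_n(\epsilon)=\exp(-n^{1/2+o(1)})$. If the accuracy $\epsilon_n\in(0,1)$ depends on $n$ and is held fixed during a run, then $W_n(\epsilon_n)\to1$ when $n\epsilon_n\to0$, and $W_n(\epsilon_n)\to0$ when $n\epsilon_n\ge(\ln n)^{11}$.*

*Proof* Combine Theorems 4.2 and 5.2 with the bound $W_n(\epsilon)\ge(1-\epsilon)^n$ given by Theorem 4.1. □

## 6 Conclusions

The improvement that rollout gives to greedy knapsack policies does not follow from their performance ratios alone. For a generic policy with ratio $k$, each further iteration multiplies the best possible guarantee by $k$. The loss also occurs for the textbook FPTAS: at any fixed accuracy its rollout algorithm has worst-case ratio 0, and the accuracy needed for a positive guarantee is $1/n$ up to logarithmic factors. Storing the best simulated solution, as in the fortified algorithm of [1], therefore changes the worst-case ratio from 0 to at least $1-\epsilon$.

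Two points remain open. The exponents in Theorems 4.2 and 5.2 differ by a polylogarithmic factor for fixed $\epsilon$. Moreover, our instances exploit the recomputation of $K=\epsilon P/\nu$, and we have not analyzed the refined schemes of [7] and [8], which treat items of small profit separately.

## References

1. Bertsekas, D.P., Tsitsiklis, J.N., Wu, C.: Rollout algorithms for combinatorial optimization. J. Heuristics **3**, 245–262 (1997)
2. Bertsekas, D.P.: Constrained multiagent rollout and multidimensional assignment with the auction algorithm. arXiv:2002.07407 (2020)
3. Hansson, A., Wahlberg, B.: Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965 (2026)
4. Bertazzi, L.: Minimum and worst-case performance ratios of rollout algorithms. J. Optim. Theory Appl. **152**, 378–393 (2012)
5. Mastin, A., Jaillet, P.: Average-case performance of rollout algorithms for knapsack problems. J. Optim. Theory Appl. **165**, 964–984 (2015)
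6. Kellerer, H., Pferschy, U., Pisinger, D.: Knapsack Problems. Springer, Berlin (2004)
7. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM **22**, 463–468 (1975)
8. Lawler, E.L.: Fast approximation algorithms for knapsack problems. Math. Oper. Res. **4**, 339–356 (1979)
9. Vazirani, V.V.: Approximation Algorithms. Springer, Berlin (2001)
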